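# Past-Future Rules on Finite Traces: A Complexity Trichotomy and the Dedekind Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Kaminski, Schaub and Schuhmann convert temporal rules with past bodies and future heads into present-centered programs, which can be solved incrementally. We determine how far this reduction can be improved for propositional rules on finite traces.

Satisfiability is PSpace-complete if heads may use only *next*, NExpTime-complete if they may also use *eventually* or *always*, and ExpSpace-complete if they may use *until* or *release*. Shortest stable models have at most exponential length in the first two cases and can have doubly exponential length in the third. Tightness changes this classification only for heads with *eventually* and possibly *next*, where it yields a polynomial-time reduction.

For a rule with $n$ future operators in its head, the worst-case number of auxiliary atoms in a horizon-independent reduction is the binary logarithm of the $n$-th Dedekind number, up to an additive term linear in the size of the rule.

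## 1 Introduction

A dynamic system is often described by saying what its history obliges it to do later. Gabbay (1987) made this a programming discipline, in which rule bodies speak of the past and rule heads of the future. Cabalar et al. (2018) brought the discipline to Answer Set Programming (ASP) through Temporal Equilibrium Logic on finite traces, $\mathrm{TEL}_f$. Their Theorem 5 converts every *past-future rule* into a *present-centered program*, whose heads mention only the current state. Such programs can be grounded one time point after another, as the solver *telingo* does.

That theorem comes with no bound on its cost. One might hope for one auxiliary atom per subformula, as in the normal form of the same paper. Past-future programs would then be no harder than classical planning. On the other hand, Cabalar et al. conjecture only an ExpSpace upper bound for $\mathrm{TEL}_f$ as a whole.

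We locate the fragment between these extremes, for every choice of head operators, with and without tightness. First, a single rule with unnested *until* or *release* operators, added to a present-centered program, makes satisfiability ExpSpace-hard. Second, if heads use only unary operators, however deeply nested, then an exponential horizon suffices and the problem is in NExpTime. Third, we identify the classes that need only polynomially many auxiliary atoms. In general, $n$ future operators can require about $\binom{n}{\lfloor n/2\rfloor}$ of them, and we give a matching upper bound.

All results come from one description of stability. A model is unstable exactly when atoms can be dropped from a single state without violating any rule. Dropping them sends a signal towards the past, where an earlier rule instance may reject it. The head operators determine how the set of rejected signals can change over time.

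Section 2 develops this description, Section 3 states the bounds, and Section 4 relates them to earlier work. The appendix contains the proofs.

## 2 Past-Future Programs on Finite Traces

A *trace* of length $\lambda$ is a sequence $\mathbf T=T_0\dots T_\lambda$ of sets of atoms. An *HT-trace* is a pair $\langle\mathbf H,\mathbf T\rangle$ with $H_k\subseteq T_k$ for all $k$. Atoms are evaluated in $\mathbf H$. Conjunction, disjunction, the past operators $\bullet,\mathsf S,\mathsf T$ and the future operators $\circ,\Diamond,\Box,\mathsf U,\mathsf R$ have their usual finite-trace meaning. In particular, $\bullet\varphi$ is false at $0$ and $\circ\varphi$ is false at $\lambda$. An implication must hold materially in both $\langle\mathbf H,\mathbf T\rangle$ and $\langle\mathbf T,\mathbf T\rangle$.

A trace $\mathbf T$ is a *classical model* of a theory if $\langle\mathbf T,\mathbf T\rangle$ satisfies the theory at $0$. It is *stable* if, in addition, no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\neq\mathbf T$ does. A theory is *satisfiable* if it has a stable model of some finite length.

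A *test* is $\bot$ or a negated formula. Its truth depends only on $\mathbf T$ (Cabalar et al. 2018, corollary of Proposition 1). Examples are $\top$ and the markers $\mathsf I$ and $\mathsf F$ of the first and last state.

**Definition 1 (Past-future program).** A *body* is built from atoms and tests with $\wedge,\vee$ and past operators. A *head* is built from atoms and tests with $\wedge,\vee$ and future operators. A *past-future program* is a finite set $\Gamma$ of rules $\Box(B\to A)$, where $B$ is a body and $A$ is a head.

The initial, dynamic and final rules of Cabalar et al. correspond to the bodies $\mathsf I\wedge B$, $\neg\mathsf I\wedge B$ and $\mathsf F\wedge B$. A program of such rules is *present-centered* if its heads are disjunctions of literals $a,\neg a$ and each $B$ is a conjunction of such literals and, in dynamic rules, of literals $\bullet a,\neg\bullet a$. Definition 1 is more liberal than the original in allowing arbitrary tests. Our lower bounds stay within the original syntax, where $\Box(B\to A)$ abbreviates an initial and a dynamic rule.

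We write $\mathcal A$ for the atoms of $\Gamma$ and $|\Gamma|$ for its number of symbols. The *instance* of a rule at $k$ is the requirement that $B\to A$ hold at $k$. For fixed $\mathbf T$, bodies and heads are monotone in $\mathbf H$. At $k$, a body depends only on $H_0,\dots,H_k$ and a head only on $H_k,\dots,H_\lambda$.

**Definition 2 (Classes).** Draw an edge from $a$ to $b$ if some rule has $a$ in its head outside tests and $\circ$, and $b$ in its body outside tests and $\bullet$. The program is *tight* if this graph is acyclic. For $\mathcal C\subseteq\{\circ,\Diamond,\Box,\mathsf U,\mathsf R\}$, the class $\mathrm{PF}(\mathcal C)$ contains the programs whose heads use, outside tests, only temporal operators from $\mathcal C$. Its tight members form $\mathrm{TPF}(\mathcal C)$.

An atom $p$ is *free* if the program contains $\Box(\top\to p\vee\neg p)$. Every model $\langle\mathbf H,\mathbf T\rangle$ then gives $p$ the same values in $\mathbf H$ and $\mathbf T$. As an example, take a free atom $\mathit{request}$ and the rule
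$$\Box(\mathit{request}\to\Diamond\mathit{grant}).\tag{1}$$
A stable model containing requests has exactly one grant, at or after the last request.

A *hole* in $\mathbf T$ is a pair $(k,X)$ with $X\subsetneq T_k$. We write $\mathbf T[k,X]$ for the HT-trace with $H_k=X$ and $H_j=T_j$ for $j\ne k$.

**Lemma 1 (One state suffices).** A classical model $\mathbf T$ of a past-future program $\Gamma$ is stable iff $\mathbf T[k,X]$ is not a model for any hole $(k,X)$. If $\Gamma$ is tight, it suffices to consider holes that remove one atom.

We next describe the effect of a hole. Let $c_k$ be the set of subformulas of bodies and heads that are true at $k$ in $\mathbf T$, and put $c_{-1}=c_{\lambda+1}=\#$. The *type* of $k$ is $t_k=(c_{k-1},c_k,c_{k+1})$. It takes $O(|\Gamma|)$ bits.

Call a sequence of overlapping triples, delimited by $\#$, a *chain* if each middle set respects the Boolean connectives, the one-step expansions of the temporal operators, and the implications $B\to A$. On a finite trace, the expansions determine all truth values from those of the atoms. Hence chains correspond one-to-one to classical models. If $t_i=t_j$ with $i<j$, deleting $t_i,\dots,t_{j-1}$ leaves a chain.

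Let $\Sigma$ be the set of subformulas that occur in heads outside tests and have a future operator as main connective. We call $n=|\Sigma|$ the *width* of $\Gamma$, and subsets of $\Sigma$ *signals*. Put $(\circ\varphi)^*=\varphi$, and $\psi^*=\psi$ for all other $\psi\in\Sigma$. The signal of an HT-trace at $k$ is the set of $\psi\in\Sigma$ such that $\psi^*$ holds at $k$. Its signal at $\lambda+1$ is defined to be the set of $\Box$- and $\mathsf R$-formulas. We write $s_k$ for the signal of $\langle\mathbf T,\mathbf T\rangle$. Both $s_k$ and $s_{k+1}$ can be read off $t_k$.

Given a type $t$, a set of atoms $X$ and a signal $v$, we evaluate heads *under* $(t,X,v)$. Tests are read from $t$ and atoms from $X$. The connectives $\wedge,\vee$ are as usual, and the remaining cases are these.

| Formula $\psi$ | True iff |
|---|---|
| $\circ\alpha$ | $\psi\in v$ |
| $\Diamond\alpha$ | $\alpha$ is true or $\psi\in v$ |
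| $\Box\alpha$ | $\alpha$ is true and $\psi\in v$ |
| $\alpha\,\mathsf U\,\beta$ | $\beta$ is true, or $\alpha$ is true and $\psi\in v$ |
| $\alpha\,\mathsf R\,\beta$ | $\beta$ is true, and $\alpha$ is true or $\psi\in v$ |

Let $\delta(t,X,v)$ be the set of $\psi\in\Sigma$ with $\psi^*$ true under $(t,X,v)$. The evaluation is monotone in $X$ and $v$. If $v$ is the signal of $\langle\mathbf H,\mathbf T\rangle$ at $k+1$, then evaluation under $(t_k,H_k,v)$ gives the actual truth values at $k$.

**Definition 3 (Runs and nogoods).** Fix a classical model $\mathbf T$ and put $\delta_k(v)=\delta(t_k,T_k,v)$.

- Position $k$ *rejects* $v$ if some rule has its body true at $k$ in $\mathbf T$ and its head false under $(t_k,T_k,v)$.
- The *run* from $(k,v)$ is given by $v_k=v$ and $v_j=\delta_j(v_{j+1})$ for $j<k$. It is *rejected at* $j<k$ if $j$ rejects $v_{j+1}$.
- The set $N_k$ of *nogoods* contains those $v$ for which the run from $(k,v)$ is rejected somewhere.
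- A hole $(k,X)$ is *viable* if $\mathbf T[k,X]$ satisfies all instances at $k$. The set $V_k$ contains the signals $\delta(t_k,X,s_{k+1})$ of the viable holes at $k$.

The nogoods satisfy
$$N_0=\emptyset,\qquad N_{k+1}=\{v\mid k\text{ rejects }v\text{ or }\delta_k(v)\in N_k\}.\tag{2}$$
By monotonicity, each $N_k$ is a *downset*: it contains all subsets of its members.

**Lemma 2 (Stability).** The set $V_k$ depends only on $t_k$. A classical model is stable iff $V_k\subseteq N_k$ for all $k$.

In example (1), $N_k=\{\emptyset\}$ if an earlier request is still unanswered, and $N_k$ is empty otherwise. Removing a grant other than the last produces the signal $\{\Diamond\mathit{grant}\}$, which is never rejected.

## 3 Limits of the Past-Future Reduction

A present-centered program over $\mathcal A\cup\mathcal A'$ *represents* $\Gamma$ if the restrictions of its stable models to $\mathcal A$ are exactly the stable models of $\Gamma$. Let $\mathrm{aux}(\Gamma)$ be the least possible $|\mathcal A'|$. The representing program must work for all lengths. Our lower bounds allow it to be disjunctive and arbitrarily large.

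Two simple facts describe what such programs can do.

**Lemma 3 (Local checks).** Consider three Boolean circuits that check, respectively, the first state of a trace, each pair of consecutive states, and the last state. One can construct in polynomial time a tight present-centered program of linear size whose stable models restrict bijectively to the traces passing these checks. All its atoms are free, and its other rules are constraints. If size is unrestricted, no additional atoms are needed.

**Lemma 4 (Exchange).** Let $T_0\dots T_\lambda$ and $T'_0\dots T'_{\mu}$ be stable models of a present-centered program, with $T_i=T'_j$, $i<\lambda$ and $j<\mu$. Then $T_0\dots T_i\,T'_{j+1}\dots T'_\mu$ is also stable.

Thus auxiliary atoms are indispensable. The fact $\Diamond a$ has the stable models $\{a\}\,\emptyset\,\emptyset$ and $\emptyset\,\emptyset\,\{a\}$, but not $\{a\}\,\emptyset\,\{a\}$.

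The *Dedekind number* $D(n)$ is the number of downsets of subsets of an $n$-element set. Kleitman (1969) proved that $\log_2D(n)=(1+o(1))\binom{n}{\lfloor n/2\rfloor}$.

**Theorem 1 (Auxiliary atoms).** Every past-future program $\Gamma$ of width $n$ satisfies
$$\mathrm{aux}(\Gamma)\le\log_2D(n)+O(|\Gamma|).$$
For every $n\ge1$, there is a single dynamic rule $r_n\in\mathrm{TPF}(\Box)$ of width $n$ and size $O(n)$ with
$$\mathrm{aux}(r_n)\ge\log_2(D(n)-2).$$

The rule $r_n$ has an empty body and the head
$$\bigwedge_{i=1}^n\big((p_i\vee\neg p_i)\wedge(q_i\vee\neg q_i)\big)\ \wedge\ \bigvee_{i=1}^n\big(p_i\wedge\Box(a\vee q_i)\big).\tag{3}$$

So a program representing $r_n$ has doubly exponentially many states. One might expect that an incremental solver must then search up to a doubly exponential horizon. Whether it must depends on the operators.

**Theorem 2 (Horizons).**

(a) Every satisfiable $\Gamma\in\mathrm{PF}(\circ,\Diamond,\Box)$ has a stable model of length at most $2^{|\Gamma|^{O(1)}}$.

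(b) Every satisfiable past-future program $\Gamma$ has a stable model of length at most $2^{2^{O(|\Gamma|)}}$.

(c) For every $m\ge1$, both $\mathrm{TPF}(\mathsf U)$ and $\mathrm{TPF}(\mathsf R)$ contain a satisfiable program of size $O(m)$ all of whose stable models have length at least $2^{2^m}$.

Informally, an obligation imposed by $\Box$ never expires, so its nogoods only accumulate. With $\mathsf U$ or $\mathsf R$, obligations can be discharged, and the nogoods become an exponential memory that can be erased and reused.

**Theorem 3 (Polynomial reductions).** The function $\mathrm{aux}$ is polynomially bounded on $\mathrm{PF}(\mathcal C)$ iff $\mathcal C\subseteq\{\circ\}$, and on $\mathrm{TPF}(\mathcal C)$ iff $\mathcal C\subseteq\{\circ,\Diamond\}$. For $\Gamma\in\mathrm{TPF}(\circ,\Diamond)$, a representing program can be computed in polynomial time.

This covers example (1), as well as tight programs with arbitrarily nested *next* and *eventually*. The two boundaries in Theorems 2 and 3 are also the boundaries of computational complexity.

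**Theorem 4 (Trichotomy).** Satisfiability of propositional past-future programs on finite traces is complete for the following classes.

| Head operators $\mathcal C$ | $\mathrm{TPF}(\mathcal C)$ | $\mathrm{PF}(\mathcal C)$ |
|---|---|---|
| $\mathcal C\subseteq\{\circ\}$ | PSpace | PSpace |
| $\Diamond\in\mathcal C\subseteq\{\circ,\Diamond\}$ | PSpace | NExpTime |
| $\Box\in\mathcal C\subseteq\{\circ,\Diamond,\Box\}$ | NExpTime | NExpTime |
| $\mathsf U\in\mathcal C$ or $\mathsf R\in\mathcal C$ | ExpSpace | ExpSpace |

Each lower bound holds for a present-centered program together with at most one rule $\Box(\top\to A)$, where $A$ has no nested temporal operators.

Since PSpace differs from ExpSpace, no polynomial-time translation of all past-future programs into present-centered ones preserves even satisfiability.

## 4 Discussion and conclusions

The closest complexity results concern infinite traces. There, Cabalar and Demri (2011) gave an ExpSpace upper bound, and Bozzelli and Pearce (2015) proved hardness and classified many fragments by operators and nesting depth. Their hardness result already holds with $\Diamond$ and $\Box$ alone, by a construction that places future operators in antecedents. Our classification concerns finite traces and programs in which antecedents look to the past.

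Known PSpace or LTL reductions restrict heads further. Cabalar et al. (2023) treat present heads by completion and loop formulas. Wałęga et al. (2023) obtain PSpace data complexity for forward-propagating DatalogMTL. Eiter and Soldà (2025) encode tight non-disjunctive programs with *eager* operators polynomially in LTL. Theorem 4 shows that, on finite traces, tightness does not suffice for the standard operators in disjunctive heads.

Several of our tools are borrowed:

- Lemma 1 extends to future heads the first-difference argument used for past-present programs (Cabalar et al. 2023). Its tight case follows Fages (1994).
- The proof of Theorem 1 is a fooling-set argument (Birget 1992). It stores and queries a set of words, as in lower bounds for alternating automata (Chandra et al. 1981).
- We use the same tiling problems as Bozzelli and Pearce and, for $\Diamond$, the saturation technique of Eiter and Gottlob (1995).
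- A hole marks one position, much as the variable of one-variable hybrid logic does (Schwentick and Weber 2007).
- Shortening a model while preserving last witnesses is familiar from unary temporal logic (Etessami et al. 2002). Here the shortening must also preserve minimality.

Theorems 1 and 3 concern a fixed representing program. They do not bound schemes that unfold heads further as the horizon grows, such as the later version of *telingo* (Cabalar et al. 2019). Theorems 2 and 4 are independent of the translation and apply to those schemes as well. We have not studied non-ground programs or infinite traces.

## Appendix: Proofs

**Proof of Lemma 1.** In any $\mathbf T[k,X]$, all instances at $j>k$ hold. Indeed, a body true there is true in $\mathbf T$, and heads there have their values from $\mathbf T$.

If some $\mathbf T[k,X]$ is a model, $\mathbf T$ is unstable. Conversely, let $\langle\mathbf H,\mathbf T\rangle$ be a model with $\mathbf H\ne\mathbf T$, and let $k$ be the first position where they differ. At $j\le k$, bodies have the same values in $\langle\mathbf H,\mathbf T\rangle$ and $\mathbf T[k,H_k]$. Heads true in the former are true in the latter by monotonicity. So $\mathbf T[k,H_k]$ is a model.

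Now let $\Gamma$ be tight and $\mathbf T[k,X]$ a model. Choose $a\in T_k\setminus X$ with no edge into $T_k\setminus X$, and put $Y=T_k\setminus\{a\}$. By monotonicity, $\mathbf T[k,Y]$ satisfies the instances before $k$.

Suppose it makes some $B$ true and the corresponding $A$ false at $k$. Since $A$ is true there in $\mathbf T$, the atom $a$ occurs in $A$ outside tests and $\circ$. Moreover, $A$ is false in $\mathbf T[k,X]$, hence so is $B$. Thus some $b\in Y\setminus X$ occurs in $B$ outside tests and $\bullet$. This gives an edge from $a$ to $b$, a contradiction. ∎

**Proof of Lemma 2.** In $\mathbf T[k,X]$, body subformulas at $k-1$ and head subformulas at $k+1$ keep their values from $\mathbf T$. So viability and the signal at $k$ depend only on $t_k$ and $X$.

The instances after $k$ always hold, and those at $k$ hold iff the hole is viable. Before $k$, bodies keep their values from $\mathbf T$, and the signals of $\mathbf T[k,X]$ form the run from its signal at $k$. Hence the instances before $k$ all hold iff that signal is not in $N_k$. Lemma 1 concludes the proof. ∎

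**Proof of Lemma 3.** Add an atom for each gate and make all atoms free. Stable and classical models then coincide. Constraints enforce the truth table of each gate at every position, except that gates of the second circuit are forced to be false at $0$. An initial, a dynamic and a final constraint require the three outputs to be true. Without gate atoms, use one constraint for each forbidden state or pair of states. ∎

**Proof of Lemma 4.** In a present-centered program, a hole cannot affect earlier instances. By Lemma 1, a trace is therefore stable iff, at each $k$, the instances hold classically and no hole is viable. This condition depends only on $T_k$, on $T_{k-1}$ if it exists, and on whether $k$ is last. Every position of the new trace inherits these data from one of the given traces. ∎

**Proof of Theorem 1.** For the upper bound, encode $t_k$ in $O(|\Gamma|)$ auxiliary atoms and $N_k$ in $\lceil\log_2D(n)\rceil$ more. Require that the types form a chain agreeing with the visible atoms, that (2) holds, and that $V_k\subseteq N_k$. These are local checks, so Lemmas 2 and 3 apply.

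For the lower bound, write $[n]=\{1,\dots,n\}$. For $Z\subseteq[n]$, define the states
$$\mathit{store}_Z=\{p_i\mid i\notin Z\}\cup\{q_1,\dots,q_n\},\qquad \mathit{ask}_Z=\{a,p_1,\dots,p_n\}\cup\{q_i\mid i\in Z\}.$$
There are $D(n)-2$ downsets that contain $\emptyset$ but not $[n]$. For such a downset $\mathcal D$, let $u_{\mathcal D}$ consist of an empty state followed by all $\mathit{store}_Z$ with $Z\in\mathcal D$, ending with $\mathit{store}_\emptyset$. Let $w_{\mathcal D}$ list all $\mathit{ask}_Z$ with $Z\in\mathcal D$.

We claim that $u_{\mathcal D}w_{\mathcal E}$ is stable for the dynamic rule with head (3) iff $\mathcal E\subseteq\mathcal D$. It is a classical model, because from position $1$ on every state contains some $p_i$ and satisfies every $a\vee q_i$.

A hole yielding a model must keep all $p_i$ and $q_i$. So it removes $a$ from some $\mathit{ask}_Y$, say at $k$. For $1\le j\le k$, the formula $\Box(a\vee q_i)$ then holds at $j$ iff $i\in Y$. Thus the instance at $\mathit{store}_Z$ fails iff $Y\subseteq Z$. An instance at an $\mathit{ask}$ state can fail only if $Y=\emptyset$. Hence some instance fails iff $Y\in\mathcal D$, and Lemma 1 gives the claim.

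Take a representing program, and for each $\mathcal D$ choose a stable model extending $u_{\mathcal D}w_{\mathcal D}$. Suppose the models for $\mathcal D$ and $\mathcal E$ have the same auxiliary atoms at the ends of $u_{\mathcal D}$ and $u_{\mathcal E}$. Their visible atoms there also agree. By Lemma 4, both $u_{\mathcal D}w_{\mathcal E}$ and $u_{\mathcal E}w_{\mathcal D}$ are stable for $r_n$, so $\mathcal D=\mathcal E$. The auxiliary atoms therefore have at least $D(n)-2$ valuations. ∎

**Tilings.** A *tiling instance* consists of a finite set of tiles, relations $\mathit{Hor}$ and $\mathit{Ver}$ on tiles, a first and a last tile, and a number $m\ge1$ in unary. A *tiling* of height $h\ge1$ assigns tiles to the cells $(x,y)$ with $0\le x<2^m$ and $0\le y<h$. Horizontal and vertical neighbours must be in $\mathit{Hor}$ and $\mathit{Ver}$, and the cells $(0,0)$ and $(2^m-1,h-1)$ must carry the first and last tile.

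Existence of a tiling is ExpSpace-complete. Existence of a *square* tiling, with $h=2^m$, is NExpTime-complete (van Emde Boas 1997; see Bozzelli and Pearce 2015, Section III).

**Lemma 5 (Encodings).** From a tiling instance, one can compute in polynomial time programs whose stable models list, row by row with one cell per state, exactly

1. the square tilings, with the program in $\mathrm{TPF}(\Box)$;
2. all tilings, with the program in $\mathrm{TPF}(\mathsf R)$, and likewise in $\mathrm{TPF}(\mathsf U)$;
3. the square tilings, with the program in $\mathrm{PF}(\Diamond)$.

Each program is present-centered except for one rule $\Box(\top\to A)$ with no nested temporal operators in $A$. For fixed tiles, the programs in (2) have size $O(m)$.

**Proof of Lemma 5.** Using Lemma 3, start with a program over free atoms that lists the cells with their columns and tiles. In cases (1) and (3) it also keeps a row counter. It enforces all tiling conditions except $\mathit{Ver}$. A free atom $z$ is constrained to hold exactly in the last state. We write $p^1$ for $p$ and $p^0$ for $\neg p$.

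Two observations apply to all cases. A hole yielding a model cannot remove a free atom. Also, a constraint satisfied by $\mathbf T$ is satisfied by every $\mathbf T[k,X]$.

*(1)* Each state $k$ carries two $g$-bit words: a *record* $\rho_k$ in free atoms $p_1,\dots,p_g$ and a *key* $\kappa_k$ in free atoms $q_1,\dots,q_g$. The record of cell $(x,y)$ with tile $\tau$ is $(x,y,\tau)$. If $y=0$, the key equals the record. Otherwise the key is $(x,y-1,\tau')$ for some $\tau'$ with $(\tau',\tau)\in\mathit{Ver}$. These are local checks.

Add one non-free atom $a$, the constraint $\Box(\neg a\to\bot)$, and the rule with body $\top$ and head
$$\bigvee_{i\le g,\ b\in\{0,1\}}\big(p_i^b\wedge\Box(a\vee q_i^{1-b})\big).$$
As $a$ is true everywhere, this head holds classically. After $a$ is removed at $k$, it holds at $j\le k$ iff $\rho_j\ne\kappa_k$. By Lemma 1, the trace is stable iff every key $\kappa_k$ equals a record $\rho_j$ with $j\le k$. This says that each $\tau'$ is the actual tile of the cell below.

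*(2)* Replace the row counter by a flag for the first row and an atom $\pi$ for the parity of the row. Records are $(x,\pi,\tau)$. Keys equal records in the first row and are $(x,1-\pi,\tau')$ with $(\tau',\tau)\in\mathit{Ver}$ elsewhere.

For $c\in\{0,1\}$, constrain a free atom $e_c$ to hold exactly in the last state and at the end of each row of parity $1-c$. Keep $a$ and its constraint, and use the head
$$\bigvee_{c,i,b}\big(\pi^c\wedge p_i^b\wedge (e_c\,\mathsf R\,(a\vee q_i^{1-b}))\big).$$
For $j$ in a row $y$ of parity $c$, the release formula ranges from $j$ to the end of row $y+1$, or to the end of the trace if $y$ is the last row. So removing $a$ at $k$ violates the instance at $j$ iff $j\le k$, position $k$ is in row $y$ or $y+1$, and $\rho_j=\kappa_k$.

For $k$ in the first row, $j=k$ qualifies. For any other $k$, the column and parity in the key leave only the cell directly below. Stability again says that every $\tau'$ is correct.

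For $\mathsf U$, replace $e_c\,\mathsf R\,\alpha$ by $\alpha\,\mathsf U\,(\alpha\wedge e_c)$. The two agree because $e_c$ is free and true in the last state. For fixed tiles, the circuits and the head have size $O(m)$.

*(3)* States carry records $(x,y,\tau)$ as in (1), but no keys. We call the first $2m$ bits of a record its *address*. A *conflict* is a pair of $g$-bit words $(x,y,\tau)$ and $(x,y+1,\tau')$ such that $(\tau,\tau')$ does not encode a pair in $\mathit{Ver}$.

Conflicts are defined by a CNF $\Phi$ of polynomial size over their $2g$ bits. Its clauses say that:

- the columns agree;
- $y$ is not maximal;
- a row bit flips if all lower bits of $y$ are $1$, and is kept if one of them is $0$;
- the tile codes differ from each pair in $\mathit{Ver}$.

Introduce non-free atoms $\mathit{sat}$ and $u_{c,i,b}$, for $c\in\{1,2\}$, $i\le g$ and $b\in\{0,1\}$. The latter stands for "bit $i$ of word $c$ is $b$". Constraints force all these atoms to be true exactly in the last state. Add, for all indices,
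$$\Box(z\to u_{c,i,0}\vee u_{c,i,1}),\quad \Box(u_{c,i,0}\wedge u_{c,i,1}\to\mathit{sat}),\quad \Box(\mathit{sat}\to u_{c,i,b}).$$
For each clause of $\Phi$, add a rule deriving $\mathit{sat}$ from the conjunction of the $u$-atoms that falsify its literals.

A hole satisfying these rules must lie in the last state and omit $\mathit{sat}$. It then selects exactly one value for each bit, and the selected words $\omega_1,\omega_2$ form a conflict. Conversely, every conflict gives such a hole. Finally, add the rule with body $\top$ and head
$$\bigwedge_{c=1,2}\Big(\bigvee_{i\le2m,\ b}(p_i^b\wedge\Diamond u_{c,i,1-b})\ \vee\ \bigwedge_{i>2m}\bigvee_b(p_i^b\wedge\Diamond u_{c,i,b})\Big).$$
It holds classically, since every $\Diamond u_{c,i,b}$ does. Under the hole, its instance at $j$ says that each $\omega_c$ either has a different address from $\rho_j$ or has the same tile. Every address occurs exactly once in the trace. So all instances hold iff both $\omega_1$ and $\omega_2$ occur as records. By Lemma 1, the trace is stable iff it contains no conflict. ∎

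**Normalization.** For programs in $\mathrm{PF}(\circ,\Diamond,\Box)$, we push $\circ$ inwards. It distributes over $\wedge$ and $\vee$, and on finite HT-traces
$$\circ^m\Diamond\varphi\equiv\Diamond\circ^m\varphi,\qquad \circ^m\Box\varphi\equiv\neg\neg\circ^m\top\wedge\Box(\neg\circ^m\top\vee\circ^m\varphi).$$
For a test $\theta$, the formula $\circ^m\theta$ is equivalent to the test $\neg\neg\circ^m\theta$. This rewriting takes polynomial time and preserves stable models, tightness and membership in $\mathrm{PF}(\mathcal C)$.

We may thus assume that $\Sigma=\Sigma_\circ\cup\Sigma_\Diamond\cup\Sigma_\Box$, where $\Sigma_\circ$ consists of formulas $\circ^ma$ with $1\le m\le d$ and $d\le|\Gamma|$. If $\Diamond\varphi\in\Sigma$ is true somewhere in $\mathbf T$, its *anchor* is the last position where $\varphi$ holds in $\mathbf T$. There are at most $n$ anchors.

**Proof of Theorem 2.** *(a)* Normalize $\Gamma$ and let $\mathbf T$ be stable. We use two facts.

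- **(F1)** Along any run, going towards $0$, a $\Diamond$-formula that is present stays present, and a $\Box$-formula that is absent stays absent. This follows from the evaluation table.
- **(F2)** If $j+d\le k$, the signal of $\mathbf T[k,X]$ at $j$ agrees with $s_j$ on $\Sigma_\circ$. Indeed, $(\circ^ma)^*$ reads position $j+m-1<k$.

Define
$$E_j=\{e\subseteq\Sigma_\Box\mid s_j\setminus e\in N_j\}.$$
We claim that $E_j\subseteq E_{j+1}$. Let $e\in E_j$. The signal $\delta_j(s_{j+1}\setminus e)$ is contained in $\delta_j(s_{j+1})=s_j$, and it is disjoint from $e$ by (F1). It therefore lies in the downset $N_j$, and (2) gives $e\in E_{j+1}$. Consequently $E_j$ changes at most $2^n$ times.

Call a run *anchored* if it starts at an anchor, with any signal. There are at most $n2^n$ such runs. The *status* at $j$ of an anchored run $w_\ell,\dots,w_0$ is "undefined" if $j>\ell$. Otherwise it consists of $w_j\setminus\Sigma_\circ$ and the truth value of $w_j\in N_j$. The first component changes at most $n$ times by (F1). The second changes at most once, because $w_j\in N_j$ implies $w_{j+1}\in N_{j+1}$ by (2).

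The *profile* of $j$ consists of $E_j$ and the statuses of all anchored runs. Counting changes shows that the number of profiles occurring in $\mathbf T$ is at most
$$K=1+2^n+n(n+2)2^n.$$
Let $M=2^{O(|\Gamma|)}$ be the number of types, and suppose $\lambda\ge d+KM^{d+1}$. Then there are $i<j\le\lambda-d$ with the same profile and with $t_{i+m}=t_{j+m}$ for $m=0,\dots,d$. In particular, $s_i=s_j$.

Delete positions $i,\dots,j-1$. The result is a classical model, and we verify Lemma 2 for it, keeping the old numbering of positions. Nothing changes for holes before $i$.

Consider a viable hole $(k,X)$ with $k\ge j$, and let $v_k,\dots,v_0$ be its run in $\mathbf T$. The run in the shorter trace is the same down to $v_j$. If it is rejected at one of $j,\dots,k-1$, we are done. Otherwise $v_j\in N_j$, since $\mathbf T$ is stable. In the shorter trace the run continues through $i-1,\dots,0$, so we must show that $v_j\in N_i$.

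*Case 1: $k<j+d$.* Put $k'=k-j+i$. Then $t_{k'}=t_k$, so $v_k\in V_{k'}\subseteq N_{k'}$. The run from $(k',v_k)$ reads the same types as the run from $(k,v_k)$ until it reaches $i$. It arrives there with signal $v_j$ and has not been rejected. Hence $v_j\in N_i$.

*Case 2: $k\ge j+d$ and $e=s_j\setminus v_j\subseteq\Sigma_\Box$.* By monotonicity $v_j\subseteq s_j$, so $v_j=s_j\setminus e$ and $e\in E_j=E_i$. Thus $v_j=s_i\setminus e\in N_i$.

*Case 3: neither case applies.* By (F2), some $\Diamond\varphi$ lies in $s_j\setminus v_j$. Its anchor $\ell$ is at least $j$. The formula $\varphi$ holds at $\ell$ in $\mathbf T$ but not in $\mathbf T[k,X]$, so $\ell\le k$. Hence $v_\ell,\dots,v_0$ is an anchored run. Equality of profiles gives $v_i\in N_i$ and $v_i\setminus\Sigma_\circ=v_j\setminus\Sigma_\circ$. By (F2) and $s_i=s_j$, the two signals also agree on $\Sigma_\circ$. So $v_j=v_i\in N_i$.

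The shorter trace is therefore stable. A shortest stable model has length less than $d+KM^{d+1}=2^{|\Gamma|^{O(1)}}$.

*(b)* If $(t_i,N_i)=(t_j,N_j)$ with $i<j$, deleting positions $i,\dots,j-1$ preserves stability, by (2) and Lemma 2. There are at most $2^{O(|\Gamma|)}D(n)$ such pairs.

*(c)* Apply Lemma 5(2) to a binary counter. Tiles are quadruples of bits $(b,c,f,l)$, standing for digit, incoming carry, first row and leftmost column. We require that $f=1$ imply $b=0$ and that $l=1$ imply $c=1$.

- A right neighbour satisfies $c'=b\wedge c$, $f'=f$ and $l'=0$.
- An upper neighbour satisfies $b'=b\oplus c$, $f'=0$ and $l'=l$.
- The first tile is $(0,1,1,1)$ and the last is $(1,1,0,0)$.

Row $y$ then spells $y$ modulo $2^{2^m}$, least significant digit first. It ends with the last tile iff all its digits are $1$. So tilings exist, and their least height is $2^{2^m}$. ∎

**Proof of Theorem 3.** *The class $\mathrm{PF}(\circ)$.* Let $d$ be the nesting depth of $\circ$ in heads. A hole at $k$ cannot affect instances before $k-d$. Whether some hole at $k$ yields a model thus depends only on $t_{\max(0,k-d)},\dots,t_k$. Store these types in $O(|\Gamma|^2)$ auxiliary atoms and apply Lemmas 1 and 3.

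*The class $\mathrm{TPF}(\circ,\Diamond)$.* Normalize $\Gamma$. Let $V'_k$ contain the signals of the viable holes at $k$ that remove one atom. Define $W_\lambda=V'_\lambda$ and
$$W_j=V'_j\cup\{\delta_j(v)\mid v\in W_{j+1},\ j\text{ does not reject }v\}.\tag{4}$$
Thus $W_j$ contains the signals with which such holes reach $j$ without being rejected. By Lemma 1 and the proof of Lemma 2, a classical model is stable iff $W_0=\emptyset$.

We show that $W_j$ is small. Suppose $k$ lies in no interval $[\ell,\ell+d]$ with $\ell$ an anchor. We claim that every $\Diamond\varphi\in\Sigma$ has the same values in $\mathbf T[k,X]$ as in $\mathbf T$, and argue by induction on its size.

If it has no anchor, it is false throughout both. Otherwise, $\varphi$ is built with $\wedge,\vee$ from tests, formulas $\circ^ma$ with $0\le m\le d$, and smaller $\Diamond$-formulas. None of these changes at the anchor. So $\varphi$ still holds there, and $\Diamond\varphi$ holds up to the anchor. By monotonicity it holds nowhere else.

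If also $k>j+d$, the signal at $j$ is therefore $s_j$. This gives
$$|W_j|\le1+|\mathcal A|(n+1)(d+1).$$
Encode $t_j$ and a sorted list of the members of $W_j$ in auxiliary atoms. Computing $V'_j$ involves at most $|\mathcal A|$ holes. Hence the chain conditions, (4) and the two boundary conditions have circuits computable in polynomial time, and Lemma 3 applies.

*The remaining classes.* For $\Box$, use Theorem 1.

For $\mathsf U$ and $\mathsf R$, Lemma 4 shows that the non-final states of a shortest stable model of a present-centered program are distinct. By Theorem 2(c), some programs of size $O(m)$ can thus be represented only with at least $2^m$ atoms.

For $\mathrm{PF}(\Diamond)$, apply Lemma 5(3) to the tiles $0,1$, with $\mathit{Hor}$ universal, $\mathit{Ver}$ the identity, and $0$ as first and last tile. There are $2^{2^m-2}$ square tilings, each with identical rows. In a representing program, stable models for different tilings must have different states at the end of the first row. Otherwise Lemma 4 would give a stable model whose first two rows differ. So at least $2^m-2$ atoms are needed, while $|\Gamma|$ is polynomial in $m$. ∎

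**Proof of Theorem 4.** *Membership.* For $\mathrm{PF}(\circ)$ and $\mathrm{TPF}(\circ,\Diamond)$, guess the extended states from the proof of Theorem 3 one at a time. They have polynomial size. The checks, including the enumeration of all holes at one position, take polynomial space.

For arbitrary programs, guess the pairs $(t_k,N_k)$ one at a time and check Lemma 2 in exponential space. Savitch's theorem removes the nondeterminism in both cases.

For $\mathrm{PF}(\circ,\Diamond,\Box)$, guess a trace within the bound of Theorem 2(a). Its types and all sets $V_k$ and $N_k$ can be computed in exponential time.

*Hardness.* Circuits of polynomial size describe the initial configuration, the steps and the accepting configurations of a polynomial-space machine. Lemma 3 therefore gives PSpace-hardness for $\mathrm{TPF}(\emptyset)$. The other lower bounds follow from Lemma 5. ∎

## References

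Birget, J.-C. 1992. Intersection and union of regular languages and state complexity. *Information Processing Letters* 43.

Bozzelli, L. and Pearce, D. 2015. On the complexity of temporal equilibrium logic. *LICS*, 645–656. arXiv:1503.00043.

Cabalar, P. and Demri, S. 2011. Automata-based computation of temporal equilibrium models. *LOPSTR*.

Cabalar, P., Diéguez, M., Laferrière, F. and Schaub, T. 2023. Past-present temporal programs over finite traces. arXiv:2307.12620.

Cabalar, P., Kaminski, R., Morkisch, P. and Schaub, T. 2019. telingo = ASP + time. *LPNMR*, 256–269.

Cabalar, P., Kaminski, R., Schaub, T. and Schuhmann, A. 2018. Temporal answer set programming on finite traces. *Theory and Practice of Logic Programming* 18, 406–420.

Chandra, A., Kozen, D. and Stockmeyer, L. 1981. Alternation. *Journal of the ACM* 28.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

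Eiter, T. and Soldà, D. 2025. On temporal ASP with eager unfoldable operators. *IJCAI*.

Etessami, K., Vardi, M. and Wilke, T. 2002. First-order logic with two variables and unary temporal logic. *Information and Computation* 179.

Fages, F. 1994. Consistency of Clark's completion and the existence of stable models. *Journal of Methods of Logic in Computer Science* 1, 51–60.

Gabbay, D. 1987. The declarative past and imperative future. *Temporal Logic in Specification*, LNCS 398, 409–448.

Kleitman, D. 1969. On Dedekind's problem: The number of monotone Boolean functions. *Proceedings of the AMS* 21.

Schwentick, T. and Weber, V. 2007. Bounded-variable fragments of hybrid logics. *STACS*.

van Emde Boas, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.

Wałęga, P., Tena Cucala, D., Cuenca Grau, B. and Kostylev, E. 2023. The stable model semantics of Datalog with metric temporal operators. arXiv:2306.07625.
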